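# On Union Bounds and Compressed Sensing: Gaussian Entries Asymptotically Minimize Coherence Among IID Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic showed that, for Gaussian and Bernoulli $m\times n$ matrices, the union bound behind the coherence estimate $\sqrt{(4\log n)/m}$ is tight. They treated no other entry distribution, and left dependent columns open. We give sharp limits on what can be gained in these two directions, for real matrices with $n\ge m\to\infty$.

If the columns are independent and each has exchangeable (e.g., IID) entries, the coherence is at least $(1-o(1))\sqrt{1-n^{-4/m}}$ with high probability. This is the Gaussian value. No moments are assumed, and the distribution may depend on $m$ and $n$. When $(\log n)/m$ tends to a positive constant, every fixed entry distribution other than a centered Gaussian is strictly worse. If instead the rows are IID and the columns are dependent, the coherence is at least $(1-o(1))\sqrt{(2\log n)/m}$, provided each squared entry is at most $o(\sqrt{m/\log n})$ times its mean. Subsampled Hadamard matrices attain this bound.

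## I. Introduction

Mutual coherence is the simplest matrix parameter that certifies recovery in compressed sensing (CS). It is a maximum over column pairs, so for random matrices it is usually estimated by a union bound. Lim and Stojanovic [1] used U-statistics and Poisson approximation to show that this bound is tight for Gaussian and Bernoulli matrices. Column normalization kept them from treating other distributions, and they proposed dependent columns as future work. Could a better chosen ensemble beat their estimate?

Existing results do not answer this. For IID entries from a fixed distribution, the value $\sqrt{(4\log n)/m}$ is known under moment conditions that limit the growth of $n$ [2]–[4]. These theorems do not cover distributions that change with $m$, such as increasingly sparse ones. Cai and Jiang [5] cover all growth rates, but only for spherically symmetric columns. Recent work on the regime $m\asymp\log n$ [6] concerns principal minors of the unnormalized Gram matrix.

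Bounds valid for all matrices, such as those of Welch [7] and Alon [8], are too weak. This is unavoidable, since algebraic constructions reach coherence $O(1/\sqrt m)$ when $n$ is polynomial in $m$. A sharp lower bound must therefore use the randomness itself.

**Contributions**: We prove three lower bounds, which to our knowledge are new.

- No ensemble with independent, exchangeable columns beats the Gaussian one to leading order, for any growth of $n\ge m$ (Theorem 1).
- For exponentially many columns, centered Gaussians are the only optimal fixed entry distributions (Theorem 2).
- For IID rows obeying a boundedness condition, dependence between columns can lower the constant 4 to 2, and no further (Theorem 3). Every constant in between occurs.

We also show that, in the setting of Theorem 1, a conditional union bound is always tight within a factor of two (Proposition 1). The restricted isometry conjecture of [1] is not addressed here.

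**Organization**: Section II gives background. Section III presents the conditional union bound. Section IV gives the main theorems, first for independent columns and then for independent rows. Section V concludes, and the technical proofs are in the Appendix.

**Notation**: Logarithms are natural, and $L=\log m$. Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. We write $\mathbb S$ for the sphere of radius $\sqrt m$ in $\mathbb R^m$, and
$$a_*=\sqrt{1-n^{-4/m}}.$$
Note that $a_*\le\sqrt{(4\log n)/m}$, with asymptotic equality when $\log n=o(m)$.

## II. Preliminaries

### A. Compressed Sensing Theory

For two vectors define the kernel
$$\zeta(\mathbf x,\mathbf y)=\frac{|\mathbf x^T\mathbf y|}{\|\mathbf x\|_2\|\mathbf y\|_2},$$
with $\zeta=1$ if either vector is zero. The **mutual coherence** of a matrix $\mathbf A$ with columns $\mathbf A_1,\dots,\mathbf A_n$ is $\mu=\max_{i<j}\zeta(\mathbf A_i,\mathbf A_j)$.

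**Theorem A, c.f. [9].** *If the columns have unit norm and $\mu<1/(2k-1)$, then $\ell_1$-minimization recovers every $k$-sparse vector from noiseless measurements.*

Our benchmark is the Gaussian ensemble. There $1-\zeta^2$ has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ distribution, so $\Pr\{\zeta>a\}\le(1-a^2)^{(m-1)/2}$. The union bound and Bernoulli's inequality give, for fixed $\epsilon>0$,
$$\Pr\{\mu>(1+\epsilon)a_*\}\le n^{2-2(1+\epsilon)^2(1-1/m)}\to0. \tag{1}$$

### B. U-statistics and Empirical Maxima

The event $\{\mu>a\}$ occurs exactly when the U-statistic
$$U_n(a)=\binom n2^{-1}\sum_{i<j}\mathbb 1\{\zeta(\mathbf A_i,\mathbf A_j)>a\}$$
is positive. The union bound is $\lambda_n(a)=\binom n2\mathbb E U_n(a)$.

A column is **exchangeable** if permuting its entries does not change its distribution. Examples are columns with IID entries, and columns with a prescribed number of ones in random positions. For $\mathbf u,\mathbf v\in\mathbb S$ and a uniformly random permutation $\pi$, put
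$$\rho(\mathbf u,\mathbf v)=\frac1m\sum_{r=1}^m u_rv_{\pi(r)}.$$
If $\mathbf x,\mathbf y\in\mathbb R^b$ both sum to zero and $\pi$ is uniform, direct expansion shows that $V=\sum_r x_ry_{\pi(r)}$ has mean zero and
$$\mathbb EV^2=\frac{\sum x_r^2\sum y_r^2}{b-1},\qquad \mathbb EV^3=\frac{b\sum x_r^3\sum y_r^3}{(b-1)(b-2)}. \tag{2}$$

For independent rows we use Bousquet's form of Talagrand's inequality.

**Theorem B, c.f. [10], Chs. 11–12.** *Let $\mathbf R^{(1)},\dots,\mathbf R^{(m)}$ be IID. Let $g_1,\dots,g_N$ be functions with mean zero, variance one and $|g_k|\le B$. Put $Z=\max_k\sum_r g_k(\mathbf R^{(r)})$ and $v=m+2B\,\mathbb EZ$. Then $\operatorname{Var}Z\le v$, and for $y>0$,*
$$\Pr\{Z\ge\mathbb EZ+\sqrt{2vy}+By/3\}\le e^{-y}.$$

## III. Conditional Union Bound: "Worst-Case" Behavior

The difficulty with normalization disappears if we condition on the values in each column and keep only their positions random. Let $\mathcal F$ be the $\sigma$-field generated by the sorted columns, and define
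$$\Lambda(a)=\sum_{i<j}\Pr\{\zeta(\mathbf A_i,\mathbf A_j)>a\mid\mathcal F\}.$$
Its mean is $\lambda_n(a)$.

**Proposition 1.** *If the columns are independent and each is exchangeable, then for all $m,n,a$,*
$$\frac{\Lambda(a)}{1+\Lambda(a)}\le\Pr\{\mu>a\mid\mathcal F\}\le\min\{1,\Lambda(a)\}.$$

*Proof.* Given $\mathcal F$, the columns are fixed vectors rearranged by independent uniform permutations $\pi_1,\dots,\pi_n$. The event for the pair $\{i,j\}$ depends only on $\pi_i^{-1}\pi_j$. These relative permutations are pairwise independent. For pairs sharing an index, this is seen by conditioning on the shared permutation.

The number of events that occur therefore has mean $\Lambda$ and second moment at most $\Lambda+\Lambda^2$. Cauchy–Schwarz gives the lower bound, and the upper bound is the union bound. ∎

The last step is the Chung–Erdős argument, and pairwise independence was used for spherical columns in [5]. Our task is now to bound $\Lambda(a)$ from below for *arbitrary* sorted columns.

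## IV. Coherence Lower Bounds and Probability Estimates

### A. Independent columns case

There is no Gaussian-type tail lower bound for every pair of columns. If $\mathbf u$ has one nonzero entry and $\mathbf v$ has entries $\pm1$, then $|\rho(\mathbf u,\mathbf v)|$ always equals $1/\sqrt m$. We instead divide $\mathbb S$ into a small number of classes, and prove such a bound within each class. The first estimate is for moderate $n$.

**Proposition 2.** *Let $\sqrt L\le t\le2L^2$. The sphere $\mathbb S$ can be divided into six classes so that, for $\mathbf u,\mathbf v$ in the same class,*
$$\Pr\{|\rho(\mathbf u,\mathbf v)|>t/\sqrt m\}\ge\min\{m^{-7/4},\,e^{-(1+o(1))t^2/2}\}.$$
*The estimate is uniform in $\mathbf u,\mathbf v,t$.*

The second estimate is for large $n$. Call $\mathbf u\in\mathbb S$ **$(\xi,\eta)$-non-Gaussian** if
$$\Big|\frac1m\sum_r e^{\mathrm i\xi u_r}-e^{-\xi^2/2}\Big|\ge\eta.$$

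**Proposition 3.** *Fix $0<\delta<1/3$. The sphere $\mathbb S$ can be divided into $e^{O(L^2)}$ classes so that, for $\mathbf u,\mathbf v$ in the same class and all $0\le a<1$,*
$$\Pr\{\rho(\mathbf u,\mathbf v)>(1-5\delta^2)a-2/m\}\ge(1-a^2)^{m/2}e^{-O(L^3)}. \tag{3}$$
*The implied constants depend only on $\delta$.*

*Suppose also that $\mathbf u$ is $(\xi,2\eta)$-non-Gaussian with $\eta>0$, that $4|\xi|\delta\le\eta$, and that $a\ge a_0>0$. Then for large $m$ the right side of (3) may be multiplied by $e^{cm}$, where $c>0$ depends only on $\xi,\eta,a_0$.*

Both propositions are proved in Appendix A. They give the main result of this subsection.

**Theorem 1.** *For each $0<\epsilon\le1/5$ there is an $m_0$ with the following property. Let $n\ge m\ge m_0$, and let $\mathbf A$ be any real $m\times n$ random matrix with independent columns, each of them exchangeable. Then*
$$\Pr\Big\{\mu\le(1-\epsilon)\sqrt{1-n^{-4/m}}\Big\}\le n^{-\epsilon}.$$

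*Proof.* Condition on $\mathcal F$. A zero column gives $\mu=1$, so we may rescale all columns to lie in $\mathbb S$. By Proposition 1, it is enough to show that $\Lambda((1-\epsilon)a_*)\ge n^\epsilon$.

Suppose $\log n\le L^4$. Use Proposition 2 with $t=(1-\epsilon)\sqrt{4\log n}$. Some class contains at least $n/6$ columns. Since $n\ge m$,
$$\Lambda((1-\epsilon)a_*)\ge\frac{n^2}{80}\min\{n^{-7/4},\,n^{-2(1-\epsilon)^2-o(1)}\}\ge n^\epsilon.$$

Suppose $\log n>L^4$. Use Proposition 3 with $5\delta^2=\epsilon/4$ and $a=(1-\epsilon/2)a_*$. Some class contains $n^{1-o(1)}$ columns, and $e^{-O(L^3)}=n^{-o(1)}$. The threshold in (3) exceeds $(1-\epsilon)a_*$ for large $m$, because $a_*\ge1/\sqrt m$. Bernoulli's inequality gives $(1-a^2)^{m/2}\ge n^{-2(1-\epsilon/2)^2}$. Hence
$$\Lambda((1-\epsilon)a_*)\ge n^{2\epsilon-\epsilon^2/2-o(1)}\ge n^\epsilon.\qquad∎$$

By (1), Theorem 1 is sharp for every growth rate of $n$. Sparsity, skewness, heavy tails and tuning the distribution to $(m,n)$ all fail to lower the leading term.

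Many distributions tie with the Gaussian when $n$ grows slowly [3]. For exponential $n$ the tie is broken.

**Theorem 2.** *Let $(\log n)/m\to\gamma\in(0,\infty)$. Let the entries of $\mathbf A$ be IID from a fixed real distribution that is not $N(0,\sigma^2)$ for any $\sigma>0$. Then there is a constant $c'>0$ such that $\mu\ge a_*+c'$ with high probability.*

*Proof.* The claim is trivial if the entries vanish almost surely. Otherwise let $A$ be one entry, and consider the empirical characteristic function of a column rescaled to $\mathbb S$. By the law of large numbers, it converges in probability to the characteristic function of $A/\sqrt{\mathbb EA^2}$ if $\mathbb EA^2<\infty$, and to $1$ otherwise. In both cases the limit differs from $e^{-\xi^2/2}$ at some $\xi$. So for some $\eta>0$, at least half the columns are $(\xi,2\eta)$-non-Gaussian with high probability.

Put $a_0=\lim a_*=\sqrt{1-e^{-4\gamma}}$, and take $c$ from Proposition 3. Choose $a\in(a_0,1)$ with
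$$2\gamma+\tfrac12\log(1-a^2)+c>0.$$
Then choose $\delta$ so small that $4|\xi|\delta\le\eta$ and $(1-5\delta^2)a>a_0$. Some class contains $n^{1-o(1)}$ non-Gaussian columns, so $\Lambda((1-5\delta^2)a-2/m)\to\infty$. Proposition 1 completes the proof. ∎

Neither hypothesis of Theorem 1 can simply be dropped. Take a prime $q\in(m/4,m/2]$, and consider the unit vectors
$$q^{-1/2}\big(e^{2\pi\mathrm i f(x)/q}\big)_{x\in\mathbb F_q}\in\mathbb C^q\subset\mathbb R^m,$$
where $f$ has degree at most $d$ and zero constant term. There are $q^d$ of them, and by Weil's bound [11] their inner products are at most $(d-1)/\sqrt q$ in absolute value.

If $n$ is polynomial in $m$, choose a constant $d$ with $q^d/n^2\to\infty$. Then $n$ IID draws from this list are distinct with high probability, giving independent columns with $\mu=O(1/\sqrt m)$. Applying one common random row permutation makes each column exchangeable without changing $\mu$, but destroys independence.

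### B. Independent rows case

We now allow dependent columns and require the rows to be IID, as in Proposition 1 of [1]. This model includes random sampling of bounded orthonormal systems. Let $\mathbf R=(R_1,\dots,R_n)$ denote one row.

The products $R_iR_j$ may now be strongly correlated, or even identical. The next proposition shows that almost $n$ of them are nevertheless nearly uncorrelated, once unusually long rows are set aside. Define
$$w=\frac1n\sum_jR_j^2,\qquad \mathcal L=\{w\le\log^3n\}.$$

**Proposition 4.** *Let $n\to\infty$. Assume $\mathbb ER_j^2=1$ and $R_j^2\le K$ for all $j$, and*
$$|\mathbb ER_iR_j|\le\eta,\qquad\mathbb ER_i^2R_j^2\le2\log^2n\qquad(i\ne j), \tag{4}$$
*where $K\eta\to0$ and $K/n\to0$. Fix $0<\delta<1/2$. For large $n$ there are $\lceil n/\log^6n\rceil$ pairs whose products $R_iR_j$, conditioned on $\mathcal L$, have variances at least $1-\delta$ and pairwise correlations at most $\delta$ in absolute value.*

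We combine this with a Sudakov-type minoration that keeps the sharp constant.

**Lemma 1.** *In the setting of Theorem B, let $N\to\infty$ and $B^2\log N=o(m)$. Suppose $|\mathbb Eg_kg_{k'}|\le\delta$ for $k\ne k'$, where $0<\delta<1/25$ is fixed. Then $Z\ge(1-5\sqrt\delta)\sqrt{2m\log N}$ with high probability.*

Both statements are proved in Appendix B.

**Theorem 3.** *Let $n\ge m$, and let the rows of $\mathbf A$ be IID copies of a real vector $\mathbf R$, whose distribution may depend on $m$ and $n$. Assume that $0<\mathbb ER_j^2<\infty$ and $R_j^2\le K\,\mathbb ER_j^2$ almost surely for all $j$, where $K=o(\sqrt{m/\log n})$. Then for each $\epsilon>0$, with high probability,*
$$\mu\ge(1-\epsilon)\sqrt{(2\log n)/m}.$$

*Proof.* Rescale so that $\mathbb ER_j^2=1$. Put $a=\sqrt{(2\log n)/m}$ and $S_{ij}=\mathbf A_i^T\mathbf A_j/m$. Since $K\log n=o(m)$, Bernstein's inequality gives $\max_jS_{jj}\le1+o(1)$ with high probability. It is therefore enough to show that $\max_{i<j}|S_{ij}|\ge(1-o(1))a$ with high probability.

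Let $\eta=\sqrt{a/K}$, so that $K\eta\to0$ and $\eta/a\to\infty$. Suppose first that some product $R_iR_j$ with $i\ne j$ has mean $c$ and standard deviation $\sigma$ satisfying $|c|>\eta$ or $\sigma>\log n$. If $\sigma\le1$, Chebyshev's inequality gives $\Pr\{|S_{ij}|\le a\}\to0$. If $\sigma>1$, the Berry–Esseen theorem gives
$$\Pr\{|S_{ij}|\le a\}\le\min\Big\{\frac{2a\sqrt m}{\sigma},\frac{2a}{(|c|-a)_+}\Big\}+O\Big(\frac K{\sqrt m}\Big)\to0.$$
We may thus assume (4).

Fix a small $\delta$, and take the pairs supplied by Proposition 4. Condition on the positions and values of the rows that fall outside $\mathcal L$. Since $\Pr(\mathcal L^c)\le\log^{-3}n$, with high probability $(1-o(1))m$ rows remain. They are IID with the distribution of $\mathbf R$ given $\mathcal L$.

For each selected pair, write
$$mS_{ij}=d_{ij}+\tau_{ij}\sum_r g_{ij}(\mathbf R^{(r)}).$$
Here the sum is over the remaining rows, $g_{ij}$ is the standardized product, $\tau_{ij}^2\ge1-\delta$, and $d_{ij}$ is fixed by the conditioning. Apply Lemma 1 to the functions $\pm g_{ij}$, each with the sign of $d_{ij}$. With high probability,
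$$\max_{i<j}|S_{ij}|\ge\sqrt{1-\delta}\,(1-5\sqrt\delta-o(1))\,a.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

The constant 2 is attained by the classical random linear code. Choose $n<2^k\le2n$, and let $R_j=\chi_j(\omega)$, where $\omega$ is uniform in $\mathbb F_2^k$ and the $\chi_j$ are distinct nontrivial characters. This samples rows of a Hadamard matrix. There are fewer than $2n$ distinct products, so Hoeffding's inequality gives
$$\Pr\{\mu>a\}\le4ne^{-ma^2/2}.$$
The columns here are Bernoulli and pairwise independent, so $\lambda_n(a)$ is the same as for the Bernoulli ensemble of [1]. Yet it now overestimates $\Pr\{\mu>a\}$ by a factor of at least $(n-1)/4$.

Intermediate constants arise as follows. Let $n=n_1n_2$, and let the entries of a row be $\chi(\omega)\varepsilon_b$. Here $\chi$ runs over all $n_1=2^k$ characters, and $\varepsilon_1,\dots,\varepsilon_{n_2}$ are independent signs. The distinct products form an orthonormal family of size $n_1\binom{n_2}2+n_1-1$. For $\log n=o(m)$, Lemma 1 and Hoeffding's inequality give, with high probability,
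$$\mu^2=(1+o(1))\frac{2\log n+2\log n_2}{m}.$$

## V. Conclusion

Among ensembles with independent, exchangeable columns, the Gaussian coherence estimate cannot be improved to leading order. Among ensembles with IID rows bounded as in Theorem 3, dependent columns improve it by a factor of at most $\sqrt2$. For large $k$, the guarantee of Theorem A therefore needs $(16-o(1))k^2\log n$ measurements in the first class and $(8-o(1))k^2\log n$ in the second.

Two questions remain. We do not know whether Theorem 3 holds for all IID rows when $\log n=o(m)$, since our proof uses the bound on $K$. It would also be useful to have an explicit $m_0$ in Theorem 1.

## Appendix

### A. Proofs of the claims in Subsection IV-A

Proposition 2 rests on a tail bound for sums whose terms have almost no negative skew.

**Lemma 2.** *Let $N=\lceil L^5\rceil$ and $\sqrt L\le t\le3L^2$. Let $Y_1,\dots,Y_N$ be independent and centered. Assume, uniformly in $j$, that*
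$$|Y_j|\le\sqrt m,\qquad\mathbb EY_j^2=\frac{1+o(1)}N,\qquad\mathbb EY_j^3\ge-m^{-1/5}.$$
*Then $\Pr\{\sum_jY_j>t\}\ge\min\{\frac12m^{-17/10},\,e^{-(1+o(1))t^2/2}\}$.*

*Proof.* Fix $0<\delta\le1/16$. By Chebyshev's inequality, the sum of any subfamily is at least $-\delta t$ with probability at least $1/2$. This settles two cases.

- If $\Pr\{Y_j>2t\}\ge m^{-17/10}$ for some $j$, the required probability is at least $\frac12m^{-17/10}$.
- If $\Pr\{Y_j>\delta t\}\ge L^{-20}$ for $k=\lceil2/\delta\rceil$ indices $j$, it is at least $\frac12L^{-20k}=e^{-o(t^2)}$.

Otherwise, set aside the fewer than $k$ indices of the second kind. For the others put $X_j=\min(Y_j,\delta t)$. For $p=1,2,3$,
$$0\le\mathbb EY_j^p-\mathbb EX_j^p\le(2t)^3L^{-20}+m^{3/2}m^{-17/10}=O(L^{-14}).$$
The inequality $e^x\ge1+x+x^2/2+x^3/6$ holds for all real $x$. So for $0\le h\le6t$,
$$\mathbb Ee^{hX_j}\ge1+(1-o(1))\frac{h^2}{2N}-O(L^{-8}).$$
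Since $h^2/N\to0$, it follows that
$$\psi(h):=\sum_j\log\mathbb Ee^{hX_j}\ge(1-o(1))\frac{h^2}2-o(1). \tag{5}$$

We finish with Cramér's change of measure. Let $s=(1+\delta+3\sqrt\delta)t\le2t$. The concave function $hs-\psi(h)$ vanishes and has positive slope at $0$, and by (5) it is negative at $3s$. Its maximizer $h\in(0,3s)$ therefore satisfies
$$\psi'(h)=s,\qquad hs-\psi(h)\le(1+o(1))s^2/2.$$

Tilt each $X_j$ by $e^{hX_j}$, so that their sum has mean $s$. For $x\le\delta t$ we have $x^2(e^{hx}-1)\le\delta t\,x(e^{hx}-1)$. Hence the tilted variance of the sum is at most
$$\delta ts+\sum_j\frac{\mathbb EX_j^2-\delta t\,\mathbb EX_j}{\mathbb Ee^{hX_j}}\le3\delta t^2.$$
With tilted probability at least $2/3$, the sum is within $3\sqrt\delta\,t$ of $s$. Undoing the tilt gives
$$\Pr\Big\{\sum_jX_j>(1+\delta)t\Big\}\ge\tfrac23\exp\big(-(1+o(1))s^2/2-18\sqrt\delta\,t^2\big).$$
Restoring the omitted indices costs a factor of at most two. The exponent is $(1+O(\sqrt\delta))t^2/2$, and $\delta$ is arbitrary. ∎

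*Proof of Proposition 2.* Put $W=\sqrt m\,\rho(\mathbf u,\mathbf v)$, and let $\bar u,\bar v$ be the averages of the entries. Then $\mathbb EW=\sqrt m\,\bar u\bar v$, and $\operatorname{Var}W\le2$ by (2).

The first class consists of the vectors with $\bar u^2\ge2t/\sqrt m$. Within it $|\mathbb EW|\ge2t$, so $\Pr\{|W|>t\}\ge1/2$.

The second class consists of the remaining vectors with $\max_ru_r^2\ge L^3\sqrt m$. Within it, the largest entries of $\mathbf u$ and $\mathbf v$ are matched with probability $1/m$. They then contribute a term of absolute value at least $L^3$ to $W$. Given this match, the rest of $W$ has variance at most $2$, and its mean has absolute value at most
$$\frac{(m^{3/4}\sqrt{2t}+\sqrt m)^2}{(m-1)\sqrt m}\le3t.$$
As $L^3>5t$ for large $m$, we get $\Pr\{|W|>t\}\ge1/(2m)$.

Divide the other vectors into four classes according to the signs of $\bar u$ and $\sum_r(u_r-\bar u)^3$. For $\mathbf u,\mathbf v$ in one class, let $\mathbf x,\mathbf y$ be their centered versions, with average cubes $\gamma_x,\gamma_y$. Then $\bar u\bar v\ge0$ and $\gamma_x\gamma_y\ge0$. In particular,
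$$W\ge W':=m^{-1/2}\sum_rx_ry_{\pi(r)}.$$
Both centered vectors have mean square $1-o(1)$ and squared entries at most $M=2L^3\sqrt m$. Thus $|\gamma_x|,|\gamma_y|\le\sqrt M$.

Generate $W'$ by permuting $\mathbf x$ and $\mathbf y$ independently. Split the positions into $N=\lceil L^5\rceil$ blocks whose sizes differ by at most one. Condition on which entries of each vector land in each block. The matchings inside the blocks are then independent and uniform.

Before conditioning, the average of the $p$-th powers in a block of size $b$ has variance at most $M^{p-1}/b$. Apply Chebyshev's inequality at $N$ times the square root of this bound, for $p=1,2,3$, both vectors and all blocks. With probability at least $1-6/N$, every block of $\mathbf x$ has

- mean of absolute value at most $m^{-1/2+o(1)}$,
- second central moment $1+o(1)$,
- third central moment within $m^{o(1)}$ of $\gamma_x$,

and likewise for $\mathbf y$.

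On this event the conditional mean of $W'$ is $o(1)$. Let $Y_j$ be the centered contribution of block $j$. Cauchy–Schwarz gives $|Y_j|\le\sqrt m$, and (2) gives $\mathbb EY_j^2=(1+o(1))/N$. The product of the two third central moments in a block is at least $\gamma_x\gamma_y-m^{1/4+o(1)}$, so (2) also gives $\mathbb EY_j^3\ge-m^{-1/4+o(1)}$. Lemma 2, applied at $t+1$, completes the proof. ∎

Proposition 3 needs a lower bound on moment generating functions. The first part of the next lemma is a version of the Welch–Sidelnikov inequality [7], [12]. We derive it from Mehler's formula, which also yields the strict improvement.

**Lemma 3.** *Let $\mathbf X,\mathbf Y$ be IID on $\mathbb S$, and put $\rho=\mathbf X^T\mathbf Y/m$. For all $\beta\ge0$ and $0\le a<1$,*
$$\mathbb Ee^{\beta m(\rho-a)}\ge(1-a^2)^{m/2}.$$
*Suppose also that $\mathbf X$ is almost surely $(\xi,\eta)$-non-Gaussian with $\eta>0$, and that $a\ge a_0>0$. Then for large $m$ the right side may be multiplied by $e^{cm}$, where $c=c(\xi,\eta,a_0)>0$.*

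*Proof.* Write $\beta=b/(1-b^2)$ with $0\le b<1$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^m$, and let $\mathbf Z\sim\nu$ be independent of $\mathbf X$. Let $f$ be the density of $\mathbf G=\sqrt b\,\mathbf X+\sqrt{1-b}\,\mathbf Z$ with respect to $\nu$. Gaussian integration (Mehler's formula) gives
$$\int f^2d\nu=(1-b^2)^{-m/2}\,\mathbb Ee^{\beta m(\rho-b)}.$$
The function $\beta x+\frac12\log(1-x^2)$ is maximized at $b$, and its second derivative is at most $-1$. Therefore
$$\mathbb Ee^{\beta m(\rho-a)}\ge(1-a^2)^{m/2}\,e^{m(a-b)^2/2}\int f^2d\nu.$$
Since $\int f^2d\nu\ge1$, this proves the first claim. It also proves the second when $b\le a_0/2$.

For $b>a_0/2$, put $\omega=\xi/\sqrt b$ and $\eta'=\frac12\eta e^{-\xi^2/a_0}$. Consider the set
$$E=\Big\{\mathbf g:\Big|\frac1m\sum_re^{\mathrm i\omega g_r}-e^{-\omega^2/2}\Big|\ge\eta'\Big\}.$$
Hoeffding's inequality gives $\nu(E)\le4e^{-m\eta'^2/4}$. Given $\mathbf X$, the mean of $\frac1m\sum_re^{\mathrm i\omega G_r}$ differs from $e^{-\omega^2/2}$ by at least $\eta e^{-\omega^2(1-b)/2}\ge2\eta'$. So $\Pr\{\mathbf G\in E\}\ge1/2$ for large $m$. Cauchy–Schwarz now gives $\int f^2d\nu\ge1/(4\nu(E))$, which is exponentially large. ∎

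A large moment generating function does not by itself force a large tail at a prescribed level. The method of types [13] supplies the missing convexity.

*Proof of Proposition 3.* Cover $[-\sqrt m,\sqrt m]$ by $O(L)$ bins, namely $[-\delta,\delta]$ and the intervals $\pm(\delta(1+\delta)^k,\delta(1+\delta)^{k+1}]$ for $k\ge0$. For $\mathbf u\in\mathbb S$, let $m_\alpha$ be the number of entries in bin $\alpha$, and let $w_\alpha$ be their average. Empty bins are ignored. The class of $\mathbf u$ records all the $m_\alpha$ and $\lfloor mw_\alpha\rfloor$, so there are $e^{O(L^2)}$ classes.

Let $\hat{\mathbf u}$ be obtained by replacing each entry by its bin average. This is an orthogonal projection of $\mathbf u$, and $\|\mathbf u-\hat{\mathbf u}\|_2^2\le5\delta^2m$. Hence
$$\kappa:=\|\hat{\mathbf u}\|_2^2/m\ge1-5\delta^2.$$
Put $\tilde{\mathbf u}=\hat{\mathbf u}/\sqrt\kappa\in\mathbb S$.

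Let $\mathbf v$ be in the class of $\mathbf u$. Let $T_{\alpha\alpha'}$ count the entries of $\mathbf u$ in bin $\alpha$ that $\pi$ matches to entries of $\mathbf v$ in bin $\alpha'$. The table $T$ is an integer point of the polytope $\mathcal P$ of nonnegative tables with row and column sums $(m_\alpha)$. On $\mathcal P$ define
$$s(T)=\frac1{m\kappa}\sum_{\alpha,\alpha'} T_{\alpha\alpha'}w_\alpha w_{\alpha'},\qquad F(T)=\sum_{\alpha,\alpha'} T_{\alpha\alpha'}\log\frac{mT_{\alpha\alpha'}}{m_\alpha m_{\alpha'}}.$$
There are $e^{O(L^3)}$ integer tables. By Stirling's formula, each has probability
$$\frac{\prod_\alpha(m_\alpha!)^2}{m!\prod_{\alpha,\alpha'} T_{\alpha\alpha'}!}=e^{-F(T)+O(L^3)}. \tag{6}$$

Let $T^*$ minimize the convex function $F$ over $\{T\in\mathcal P:s(T)\ge a\}$. The diagonal table has $s=1>a$, so there is a Lagrange multiplier $\beta\ge0$ with
$$F(T)-\beta m(s(T)-a)\ge F(T^*)\qquad\text{for all }T\in\mathcal P.$$
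Summing over integer tables with (6) gives
$$\mathbb Ee^{\beta m(s(T)-a)}\le e^{-F(T^*)+O(L^3)}.$$
The random variable $s(T)$ is distributed as $\mathbf X^T\mathbf Y/m$, where $\mathbf X,\mathbf Y$ are independent random permutations of $\tilde{\mathbf u}$. Lemma 3 therefore yields
$$e^{-F(T^*)}\ge(1-a^2)^{m/2}e^{-O(L^3)}. \tag{7}$$

Next we round $T^*$. The tables in $\mathcal P$ lying entrywise between $\lfloor T^*\rfloor$ and $\lceil T^*\rceil$ form a network flow polytope, so its vertices are integral. Some vertex $T^\circ$ has $s(T^\circ)\ge a$. Each of its $O(L^2)$ entries is within one of the corresponding entry of $T^*$, so $F(T^\circ)\le F(T^*)+O(L^3)$. By (6) and (7),
$$\Pr\{T=T^\circ\}\ge(1-a^2)^{m/2}e^{-O(L^3)}.$$

Given $T=T^\circ$, the entries remain uniformly permuted within their bins. The bin averages of $\mathbf v$ are within $1/m$ of those of $\mathbf u$. Thus
$$\mathbb E[\rho(\mathbf u,\mathbf v)\mid T=T^\circ]\ge\kappa a-1/m.$$
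Since $\rho\le1$, the conditional probability that $\rho>\kappa a-2/m$ is at least $1/(2m)$. This proves (3).

Finally, $\|\mathbf u-\tilde{\mathbf u}\|_2^2/m=2-2\sqrt\kappa\le10\delta^2$. The empirical characteristic functions of $\mathbf u$ and $\tilde{\mathbf u}$ at $\xi$ thus differ by at most $4|\xi|\delta$. Under the additional hypotheses, $\tilde{\mathbf u}$ is $(\xi,\eta)$-non-Gaussian, and Lemma 3 supplies the factor $e^{cm}$ in (7). ∎

### B. Proofs of the claims in Subsection IV-B

*Proof of Proposition 4.* Write $\mathbb E'$ for expectation given $\mathcal L$. We first find many products with large variance.

We have $\mathbb Ew=1$ and $\mathbb Ew^2\le2\log^2n+K/n$. So $\Pr(\mathcal L^c)\le\log^{-3}n$ and $\mathbb E[w\mathbb 1_{\mathcal L^c}]=o(1)$. It follows that
$$\frac1{n^2}\sum_{i,j}\mathbb E'R_i^2R_j^2=\mathbb E'w^2\ge(\mathbb E'w)^2\ge1-o(1).$$
The diagonal terms contribute $O(K/n)=o(1)$. For $i\neq j$, (4) and Cauchy–Schwarz give $|\mathbb E'R_iR_j|=O(\eta+\log^{-1/2}n)=o(1)$.

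The conditional variances $\tau_{ij}^2$ of the products therefore average at least $1-o(1)$, and each is at most $4\log^2n$. Call a pair *good* if $\tau_{ij}^2\ge1-\delta$. The number of good pairs is at least
$$\frac{\delta}{8\log^2n}\binom n2. \tag{8}$$

Next we bound how many good products can be correlated with a given one. Let $g$ be a good product, standardized under $\mathbb E'$, and put $\phi_i=R_i\,g\,\mathbb 1_{\mathcal L}$. Then
$$\mathbb E\phi_i^2\le K,\qquad\sum_i\mathbb E\phi_i^2=n\,\mathbb E[wg^2\mathbb 1_{\mathcal L}]\le n\log^3n.$$
If a good product $R_iR_j$ has conditional correlation with $g$ exceeding $\delta$ in absolute value, then $|\mathbb ER_j\phi_i|\ge\delta/2$.

Let $d_i$ be the number of $j$ satisfying this last inequality. Add the corresponding $R_j$ with suitable signs, and apply Cauchy–Schwarz and (4):
$$d_i^2\delta^2/4\le(d_i+\eta d_i^2)\,\mathbb E\phi_i^2.$$
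Since $K\eta\to0$, this gives $d_i\le8\,\mathbb E\phi_i^2/\delta^2$ for large $n$. So at most $8n\log^3n/\delta^2$ good products, including the given one, are correlated with $g$ beyond $\delta$.

Select good pairs greedily, each time discarding those correlated with the selected one. By (8), we obtain at least $\delta^3(n-1)/(128\log^5n)$ pairs, which exceeds $\lceil n/\log^6n\rceil$ for large $n$. ∎

*Proof of Lemma 1.* We use a truncated second moment followed by concentration. Put $\theta=(1-\delta)\sqrt{2\log N}$ and $h=\theta/\sqrt m$, so that $hB\to0$. Each
$$D_k=\prod_r\big(1+hg_k(\mathbf R^{(r)})\big)$$
is a probability density. Under this density, $\sum_rg_k(\mathbf R^{(r)})$ has mean $\theta\sqrt m$ and variance at most $2m$. Also, $\log D_k$ has mean $(1+o(1))\theta^2/2$ and variance $O(\theta^2)$. Hence the event
$$E_k=\Big\{\sum_rg_k(\mathbf R^{(r)})\ge(1-\delta)\theta\sqrt m,\ \ D_k\le N\Big\}$$
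satisfies $\mathbb E[D_k\mathbb 1_{E_k}]\ge1/2$.

Let $X=\sum_kD_k\mathbb 1_{E_k}$, so that $\mathbb EX\ge N/2$. For $k\ne k'$ we have $\mathbb ED_kD_{k'}\le(1+\delta h^2)^m\le e^{\delta\theta^2}$. Each diagonal term of $\mathbb EX^2$ is at most $N$. Therefore $\mathbb EX^2\le2N^2e^{\delta\theta^2}$, and
$$\Pr\{Z\ge(1-\delta)\theta\sqrt m\}\ge\Pr\{X>0\}\ge\tfrac18e^{-\delta\theta^2}. \tag{9}$$

Bernstein's inequality gives $\mathbb EZ=O(\sqrt{m\log N})$, so $v\le2m$ in Theorem B. Comparing (9) with Theorem B at $y=2\delta\theta^2$ shows that
$$\mathbb EZ\ge(1-\delta-\sqrt{8\delta}-o(1))\,\theta\sqrt m.$$
Since $\operatorname{Var}Z\le2m$ and $\theta\to\infty$, Chebyshev's inequality completes the proof. ∎
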